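# A Short Proof of the Coverage Theorems for Two-Stage Hard Thresholding with Voting

Claude

*Autonomous unpublished manuscript*

**Summary.** Guo, Kang, Cai and Small showed that, under a plurality rule, two-stage hard thresholding (TSHT) with voting recovers the valid instruments and gives an asymptotically exact confidence interval for a causal effect. In fixed dimension the interval has oracle width. We give a short, self-contained proof of their results in both low and high dimensions. Each vote tests a contrast that annihilates the estimated first stage, so the test statistic splits exactly into signal and noise. The contrast is random, but it lies in a fixed plane, and one projection bounds the noise over that plane. No ratio has to be linearized, and one selection argument serves both settings. The separation constant printed in the high dimensional theorem needs a correction. We give a counterexample to the printed version and prove the theorem under a condition weaker than the one its original proof uses.

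## 1. Introduction

### 1.1. *Motivation: Why Voting Works*

In a linear instrumental variables (IV) model, each relevant instrument suggests a value for the causal effect, namely the ratio of its two reduced-form coefficients. Valid instruments all suggest the true value. TSHT, due to Guo, Kang, Cai and Small [2018a], hereafter GKCS, lets each instrument vote for those that appear to agree with it and then estimates the effect from the winners.

The main result of GKCS is that the resulting interval has its nominal coverage. This is their Theorem 2 in fixed dimension and their Theorem 3 in high dimensions. (All numbers refer to the arXiv version.) Their proof treats selection separately in the two settings and uses ten auxiliary lemmas. It also imports a restricted eigenvalue theorem for random designs and an oracle inequality for the scaled Lasso. Much of its length goes into linearizing ratios and bounding the remainders. We show that this work can be avoided.

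### 1.2. *Prior Work*

Windmeijer et al. [2021] obtain oracle properties under the plurality rule for a different selector, based on overlapping intervals. Guo [2023] analyzes a variant of the vote and constructs intervals that tolerate selection errors. Lin et al. [2024] use a nonconvex penalty with many weak instruments. In fixed dimension, Mei et al. [2026] allow several treatments, and Burman et al. [2026] replace selection by a smoothed mode. Kang et al. [2025] review the area. For the high dimensional theorem on TSHT itself, the simplest proof known to us is that of GKCS.

Our tools are classical. Studying a ratio through its numerator minus a multiple of its denominator goes back to Anderson and Rubin [1949] and Fieller [1954]; Burman et al. [2026] use this device for single instruments. Bounding all contrasts in a subspace by one projection is the method of Scheffé [1953]. Isolating the needed properties of the reduced-form estimators follows Guo et al. [2018b].

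We verify those properties from scratch, but the arguments are adapted from earlier work: Belloni et al. [2011] for the square-root Lasso, van de Geer and Bühlmann [2009] for the use of entrywise covariance bounds, and Zhang and Zhang [2014] and Javanmard and Montanari [2014] for debiasing.

### 1.3. *Our Contributions*

The procedure and the theorems belong to GKCS. We simplify the proof in three ways.

First, an exact identity for the voting statistic, combined with Scheffé's bound, gives one proof of selection for both settings. The noise bound contains the same random contrast as the threshold, so that contrast is never replaced by its limit. This removes the expansions (41)–(43) and (131)–(139) of GKCS and their Lemmas 11 and 12.

Second, the same cancellation applies to the final estimator. It replaces the separate analyses of numerator, denominator and variance in their Lemmas 6–8.

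Third, one elementary lemma supplies everything needed about the inputs. Beyond standard inequalities, the only results we quote are the law of large numbers, the central limit theorem and Slutsky's theorem.

Sections 2 and 3 give the model and the procedure. Section 4 states the results, and Section 5 explains the correction to the separation constant. The proofs follow the discussion, in Sections A and B.

## 2. Model

We write $e_j$ for the $j$th coordinate vector, $\|a\|_0$ for the number of nonzero entries of $a$, and $\|\cdot\|_\infty$ for the largest absolute entry. For $x\in\mathbb R^n$, let $\|x\|_n=\|x\|_2/\sqrt n$. A vector indexed by a subset of the coordinates is padded with zeros when necessary. The letters $c,C$ denote positive constants that may change between occurrences.

### 2.1. *Models and Reduced Forms*

We observe $n$ i.i.d. copies of an outcome, an exposure, $p_z$ candidate instruments and $p_x$ covariates. They are stacked as $Y,D,Z,X$ and satisfy

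$$Y=D\beta+Z\pi+X\phi+\zeta,\qquad D=Z\gamma+X\psi+\epsilon_2. \tag{1}$$

The target is $\beta$. Substitution gives

$$Y=Z\Gamma+X\Psi+\epsilon_1,\qquad \Gamma=\beta\gamma+\pi,\quad \Psi=\beta\psi+\phi,\quad \epsilon_1=\beta\epsilon_2+\zeta. \tag{2}$$

Let $W=(Z,X)$ have rows $W_i^{\mathsf T}$ and columns $W_{\cdot j}$, and put $p=p_z+p_x$. Write $\Sigma=\mathbf E W_iW_i^{\mathsf T}$ and $\widehat\Sigma=W^{\mathsf T}W/n$. Given $W_i$, the pair $(\epsilon_{i1},\epsilon_{i2})$ has mean zero and covariance $\Theta$. Both $\Sigma$ and $\Theta$ are positive definite. Define

$$\sigma(b)=(\Theta_{11}-2b\Theta_{12}+b^2\Theta_{22})^{1/2},$$

the standard deviation of $\epsilon_{i1}-b\epsilon_{i2}$. This is a norm of $(1,-b)$, so it is Lipschitz in $b$ and at least $c(1+|b|)$.

Let $S=\{j:\gamma_j\ne0\}$ be the set of relevant instruments and $V=\{j\in S:\pi_j=0\}$ the valid ones among them. Put $s_1=|S|$, and let $s$ be the largest support size of $\pi,\phi,\gamma,\psi$.

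### 2.2. *Identification of the Effect*

For $j\in S$, set $b_j=\Gamma_j/\gamma_j=\beta+\pi_j/\gamma_j$. Partition $S$ into *classes* according to the value of $b_j$. The class with value $\beta$ is $V$.

(IN1-P) **Plurality rule:** $|V|>|\{j\in S:b_j=b\}|$ for every $b\ne\beta$.

THEOREM 1. *Among parameter values satisfying* (IN1-P)*, the law of the data determines $(\beta,\pi)$. A parameter value violating* (IN1-P) *gives the same law as infinitely many others that violate it.*

This is the sense in which GKCS prove the rule necessary and sufficient. See Lin et al. [2024] for further discussion.

## 3. Two-Stage Hard Thresholding with Voting

### 3.1. *Inputs in Low and High Dimensional Settings*

In the *low dimensional setting*, the law of one observation is fixed as $n\to\infty$. The estimates $\widehat\Gamma,\widehat\gamma$ come from least squares regressions of $Y$ and $D$ on $W$. The matrix $\widehat U$ consists of the first $p_z$ columns of $\widehat\Sigma^{-1}$.

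In the *high dimensional setting*, $p\to\infty$ and the law may vary with $n$. For $y=Y$ and $y=D$, let $\widetilde\theta$ minimize the square-root Lasso criterion

$$\|y-W\theta\|_n+Q(\theta),\qquad Q(\theta)=\mu\sum_{j\le p}\|W_{\cdot j}\|_n|\theta_j|,\qquad \mu=\sqrt{2.01\log p/n}.$$

With $M$ as in (R1) below, the columns of $\widehat U\in\mathbb R^{p\times p_z}$ are

$$\widehat U_{\cdot j}\in\operatorname*{argmin}_u\{u^{\mathsf T}\widehat\Sigma u:\|\widehat\Sigma u-e_j\|_\infty\le\lambda\},\qquad \lambda=12M^2\sqrt{\log p/n}. \tag{3}$$

Then $\widehat\Gamma$ and $\widehat\gamma$ are the two values of $\widetilde\theta_{1:p_z}+\widehat U^{\mathsf T}W^{\mathsf T}(y-W\widetilde\theta)/n$.

In both settings $\widehat U$ is a function of $W$ alone, taken to be zero where it is undefined. Let $\widehat\Theta$ be $1/n$ times the Gram matrix of the two residual vectors, from least squares or the square-root Lasso respectively. Let $\widehat\sigma(b)$ be $\sigma(b)$ with $\widehat\Theta$ in place of $\Theta$. Finally, put

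$$B=W\widehat U/\sqrt n,\qquad \|a\|_U=\|Ba\|_2\quad(a\in\mathbb R^{p_z}).$$

### 3.2. *Hard Thresholding and Voting*

Let $L=\sqrt{\log m}$. In low dimensions, $m=\max(p_z,n)$. In high dimensions, GKCS take $m=p_z\to\infty$, and we allow any $m\ge p_z$ with $m\to\infty$. The first threshold selects

$$\widehat S=\Big\{j:\sqrt n\,|\widehat\gamma_j|\ge(2.01\,\widehat\Theta_{22})^{1/2}L\,\|e_j\|_U\Big\}. \tag{4}$$

For $j,k\in\widehat S$, put $\widehat b_j=\widehat\Gamma_j/\widehat\gamma_j$ and $a_{jk}=e_k-(\widehat\gamma_k/\widehat\gamma_j)e_j$. Instrument $j$ *votes for* $k$ if

$$\sqrt n\,|a_{jk}^{\mathsf T}\widehat\Gamma|\le2.01\,L\,\widehat\sigma(\widehat b_j)\,\|a_{jk}\|_U. \tag{5}$$

Here $a_{jk}^{\mathsf T}\widehat\Gamma$ is the statistic $\widehat\pi_k^{[j]}$ of GKCS. The set $\widehat V$ consists of those $k\in\widehat S$ whose vote count is maximal or exceeds $|\widehat S|/2$.

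### 3.3. *Point Estimate and Confidence Interval*

Let $\widehat w=\widehat A\widehat\gamma_{\widehat V}$, where $\widehat A=\{(\widehat\Sigma^{-1})_{\widehat V\widehat V}\}^{-1}$ in low dimensions and $\widehat A=I$ in high dimensions. Define

$$\widehat\beta=\frac{\widehat w^{\mathsf T}\widehat\Gamma}{\widehat w^{\mathsf T}\widehat\gamma},\qquad
\widehat{\mathrm{Var}}=\frac{\widehat\sigma(\widehat\beta)^2\|\widehat w\|_U^2}{(\widehat w^{\mathsf T}\widehat\gamma)^2},\qquad
\mathrm{CI}=\widehat\beta\pm z_{1-\alpha/2}\sqrt{\widehat{\mathrm{Var}}/n}. \tag{6}$$

These are formulas (10)–(12) and (15)–(17) of GKCS, with a stray factor of $\widehat U$ removed from their (16). In low dimensions, $\widehat\beta$ is two-stage least squares (TSLS) with $\widehat V$ as instruments and the other columns of $W$ as controls.

## 4. Theoretical Results

Lemmas 1 and 2 and Theorems 1–3 carry the same numbers as in GKCS.

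### 4.1. *Low Dimensional Setting*

LEMMA 1. *Under* (IN1-P)*, $\mathbf P(\widehat V=V)\to1$.*

THEOREM 2. *Assume* (IN1-P)*, and let $A=\{(\Sigma^{-1})_{VV}\}^{-1}=\Sigma_{VV}-\Sigma_{VV^c}\Sigma_{V^cV^c}^{-1}\Sigma_{V^cV}$. Then*

$$\sqrt n(\widehat\beta-\beta)\xrightarrow{d}N\Big(0,\frac{\sigma(\beta)^2}{\gamma_V^{\mathsf T}A\gamma_V}\Big),\qquad \mathbf P(\beta\in\mathrm{CI})\to1-\alpha.$$

*With probability tending to one, $\mathrm{CI}$ equals the oracle TSLS interval computed from $V$.*

### 4.2. *High Dimensional Setting*

As in the proofs of GKCS, we treat $\beta$ and the eigenvalues of $\Theta$ and $\Theta^{-1}$ as bounded. The assumptions are as follows.

(R1) For a constant $M\ge1$, the eigenvalues of $\Sigma$ lie in $[1/M,M]$. The sub-Gaussian norm of $W_i$, in the sense of Vershynin [2012], is at most $M$. That is, $\|u^{\mathsf T}W_i\|_{L^q}\le M\sqrt q\,\|u\|_2$ for all $u$ and all $q\ge1$.

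(R2) Given $W_i$, the pair $(\epsilon_{i1},\epsilon_{i2})$ is normal.

(R3) $\|\gamma_V\|_2\gg|V|/\sqrt n$.

(IN2) $\delta:=\min_{j\in S}|\gamma_j|\gg L/\sqrt n$.

(IN3) Whenever $j,k\in S$ and $b_j\ne b_k$,

$$|b_j-b_k|\ge4.1\sqrt M\,\sigma(b_j)\Big(\frac1{|\gamma_j|}+\frac1{|\gamma_k|}\Big)\frac L{\sqrt n}.$$

Assumption (R3) is weaker than that of GKCS, which amounts to $\|\gamma_V\|_2\gg s_1\log p/\sqrt n$. Section 5 compares the two versions of (IN3).

LEMMA 2. *Assume* (R1)–(R2)*,* (IN1-P)*,* (IN2)–(IN3) *and $\sqrt{s_1}\,s\log p/\sqrt n\to0$. Then $\mathbf P(\widehat V\ne V)=O(m^{-c}+p^{-c})$.*

GKCS print this rate with a power of $p$ in place of $m$. The two forms agree when $m$ is at least a power of $p$. In general, their bound (65) also gives only a power of $p_z$.

THEOREM 3. *Assume the conditions of Lemma 2 and* (R3)*. Then $\sqrt n(\widehat\beta-\beta)=T+\Delta$, where*

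$$T\mid W\sim N(0,\mathrm{Var}),\qquad \mathrm{Var}=\frac{\sigma(\beta)^2\|\gamma_V\|_U^2}{\|\gamma_V\|_2^4},\qquad \frac{\Delta}{\sqrt{\mathrm{Var}}}\xrightarrow{p}0.$$

*Moreover, $\widehat\beta-\beta\xrightarrow{p}0$ and $\mathbf P(\beta\in\mathrm{CI})\to1-\alpha$.*

## 5. The Separation Constant

With $m=p_z$, condition (21) of GKCS requires distinct ratios to satisfy

$$|b_j-b_k|\ge\frac{12(1+\max_{l\in S}|b_l|)}{\delta}\sqrt{\frac M{\lambda_{\min}(\Theta)}}\;\frac L{\sqrt n}. \tag{7}$$

This asks for less separation as the noise grows, which appears to be a slip. Their proof, at (152)–(153), needs a gap of at least

$$8.2\times1.005\times1.1\,\frac{1+|b_j|}{\delta}\sqrt{MM_2}\;\frac L{\sqrt n},\qquad M_2=\max\{\lambda_{\max}(\Theta),1/\lambda_{\min}(\Theta)\}.$$

Since $\sigma(b)\le\lambda_{\max}(\Theta)^{1/2}(1+|b|)$, this gap implies our (IN3). The printed condition (7) also implies (IN3) whenever $\det\Theta\le2$, because $8.2\sqrt2<12$. For general $\Theta$, a correction is unavoidable.

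PROPOSITION 1. *There is a sequence of models satisfying* (7) *and every assumption of Theorem 3 except* (IN3)*, for which $\mathbf P(\widehat V=V)\to0$ and $\mathbf P(\beta\in\mathrm{CI})\to0$.*

The example uses a locally invalid instrument, the source of undercoverage studied by Guo [2023].

## 6. Conclusion and Discussion

Every vote in TSHT is based on a statistic $a^{\mathsf T}\widehat\Gamma$ with $a^{\mathsf T}\widehat\gamma=0$. The final estimator has the same form with $a^{\mathsf T}\widehat\gamma=1$. In both cases, subtracting the right multiple of $\widehat\gamma$ from $\widehat\Gamma$ isolates the noise exactly. For a vote, the dependence of $a$ on the data costs one extra degree of freedom. The thresholds of GKCS can absorb this, because $\mathbf P(\chi_2^2>t^2)=e^{-t^2/2}$ matches the usual bound for a single normal variable. We have not treated the supplementary Theorems 4 and 5 of GKCS, which assume that all instruments are valid and involve no voting.

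## A. Supplementary Materials: Proofs of Theorems

### A.1. *Notation and a Preliminary Lemma*

Define $r_1,r_2$ and $\xi(b)$ by

$$\sqrt n(\widehat\Gamma-\Gamma)=B^{\mathsf T}\epsilon_1+r_1,\qquad \sqrt n(\widehat\gamma-\gamma)=B^{\mathsf T}\epsilon_2+r_2,$$

$$\xi(b)=\sqrt n\{(\widehat\Gamma-b\widehat\gamma)-(\Gamma-b\gamma)\}=B^{\mathsf T}(\epsilon_1-b\epsilon_2)+r_1-br_2.$$

All claims below are for large $n$. Each $o(1)$ is bounded by a deterministic null sequence, uniformly over the indices and vectors involved. In low dimensions, let $M$ be any bound on the eigenvalues of $\Sigma$ and $\Sigma^{-1}$. There, (IN2) and (IN3) hold automatically, since the parameters are fixed and $L/\sqrt n\to0$.

The following lemma is proved in Section B.

LEMMA 3. *Let $s_1\ge1$. In high dimensions, assume also* (R1)–(R2) *and $\sqrt{s_1}\,s\log p/\sqrt n\to0$. There is an event $G$ on which*

(a) *$\|e_j\|_U^2\le M+o(1)$ for all $j\le p_z$, and $\|a\|_2^2\le(M+o(1))\|a\|_U^2$ whenever $\|a\|_0\le s_1$;*

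(b) *$\widehat\Theta=\Theta+o(1)$ and $\sqrt{s_1}\,(\|r_1\|_\infty+\|r_2\|_\infty)=o(1)$.*

*Its probability tends to one, and is $1-O(p^{-c})$ in high dimensions.*

### A.2. *Proof of Lemmas 1 and 2*

**Step 1: the noise.** Let $\epsilon$ be a nonrandom linear combination of $\epsilon_1$ and $\epsilon_2$, whose entries have variance $\tau^2$. Fix a set $J$ of at most two instruments, and let $\Pi$ be the projection onto the span of the corresponding columns of $B$. Simultaneously for all $a$ supported on $J$,

$$|a^{\mathsf T}B^{\mathsf T}\epsilon|=|(Ba)^{\mathsf T}\Pi\epsilon|\le\|a\|_U\|\Pi\epsilon\|_2.$$

The matrix $\Pi$ depends only on $W$ and has rank at most two. Hence $\mathbf P(\|\Pi\epsilon\|_2>t\tau)$ is at most $2/t^2$ by Markov's inequality. Under (R2) it is at most $\mathbf P(\chi_2^2>t^2)=e^{-t^2/2}$.

Apply this for each $j\le p_z$ with $\epsilon=\epsilon_2$, $J=\{j\}$ and $t=\sqrt{2.004}\,L$. Apply it also for each $j,k\in S$ with $\epsilon=\epsilon_1-b_j\epsilon_2$, $J=\{j,k\}$ and $t=2.004L$. The total failure probability is $O(L^{-2})$ in low dimensions and at most $m^{-0.002}+m^{-0.008}$ in high dimensions.

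On $G$, the remainders satisfy $|(r_2)_j|=o(1)\|e_j\|_U$ and $|a^{\mathsf T}(r_1-b_jr_2)|=o(1)\sigma(b_j)\|a\|_U$ for these vectors $a$. So, with the probability claimed in the lemmas, $G$ holds together with

$$\sqrt n\,|\widehat\gamma_j-\gamma_j|\le(2.005\,\Theta_{22})^{1/2}L\,\|e_j\|_U\qquad(j\le p_z), \tag{8}$$

$$|a^{\mathsf T}\xi(b_j)|\le2.005\,L\,\sigma(b_j)\|a\|_U\qquad(j,k\in S,\ \operatorname{supp}a\subseteq\{j,k\}). \tag{9}$$

The rest of the proof is deterministic on this event.

**Step 2: the first threshold.** By (8), no $j\notin S$ passes (4). By (8) and (IN2), each $j\in S$ has $\widehat\gamma_j/\gamma_j=1+o(1)$ and passes (4). Thus $\widehat S=S$. For $j\in S$, inequality (9) with $a=e_j$ gives

$$\widehat b_j-b_j=\frac{\xi(b_j)_j}{\sqrt n\,\widehat\gamma_j}=o(1)\,\sigma(b_j).$$

Since $\sigma$ is Lipschitz and $\widehat\Theta=\Theta+o(1)$, it follows that $\widehat\sigma(\widehat b_j)=(1+o(1))\sigma(b_j)$.

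**Step 3: the votes.** Fix $j,k\in S$, and put $a=a_{jk}$ and $\kappa=L\sigma(b_j)\|a\|_U$. By Step 2, the threshold in (5) is $(2.01+o(1))\kappa$. Because $a^{\mathsf T}\widehat\gamma=0$ and $\Gamma_j-b_j\gamma_j=0$, we have the exact identity

$$\sqrt n\,a^{\mathsf T}\widehat\Gamma=\sqrt n\,a^{\mathsf T}(\widehat\Gamma-b_j\widehat\gamma)=\sqrt n\,\gamma_k(b_k-b_j)+a^{\mathsf T}\xi(b_j). \tag{10}$$

By (9), the last term is at most $2.005\kappa$ in absolute value. So $j$ votes for $k$ if $b_j=b_k$.

If $b_j\ne b_k$, the triangle inequality and Lemma 3(a) give

$$0<\|a\|_U\le(\sqrt M+o(1))\,(1+|\gamma_k/\gamma_j|).$$

Hence (IN3) gives $\sqrt n\,|\gamma_k(b_k-b_j)|\ge(4.1-o(1))\kappa$. Since $4.1-2.005>2.01$, instrument $j$ does not vote for $k$.

**Step 4: the count.** Each $k\in S$ therefore receives as many votes as its class has members. By (IN1-P), the maximum is attained exactly on $V$. A class containing more than half of $S$ is the largest class, so the majority clause adds nothing. Hence $\widehat V=V$. ∎

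### A.3. *Proof of Theorem 1*

Since $\Sigma$ is invertible, the law determines $\Gamma$ and $\gamma$. Under (IN1-P), $\beta$ is the unique most frequent value of the $b_j$, and $\pi=\Gamma-\beta\gamma$. Conversely, for every real $b$, replacing $(\beta,\pi,\phi)$ by $(b,\Gamma-b\gamma,\Psi-b\psi)$ and $\zeta$ by $\epsilon_1-b\epsilon_2$ leaves the data unchanged. At most one such $b$ satisfies the rule. ∎

### A.4. *Proof of Theorem 2*

In either setting, $\Gamma_V=\beta\gamma_V$. So on the event $\widehat V=V$,

$$\sqrt n(\widehat\beta-\beta)=\frac{\widehat w^{\mathsf T}\xi(\beta)}{\widehat w^{\mathsf T}\widehat\gamma}. \tag{11}$$

By Lemma 1 this event has probability tending to one, and on it (6) is the oracle procedure. The central limit theorem gives $\xi(\beta)_V\xrightarrow{d}N(0,\sigma(\beta)^2A^{-1})$. The law of large numbers gives $\widehat w\xrightarrow{p}A\gamma_V$, and

$$\|\widehat w\|_U^2=\widehat w^{\mathsf T}\widehat\gamma\xrightarrow{p}\gamma_V^{\mathsf T}A\gamma_V>0.$$

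Slutsky's theorem applied to (11) yields the stated limit. In particular $\widehat\beta$ is consistent, so $\widehat{\mathrm{Var}}$ converges in probability to the limiting variance. Coverage follows. ∎

### A.5. *Proof of Theorem 3*

Put $v=|V|$, $w=\gamma_V$, $d=\widehat\gamma_V-\gamma_V$ and

$$T=w^{\mathsf T}B^{\mathsf T}(\epsilon_1-\beta\epsilon_2)/\|w\|_2^2.$$

By (R2), $T\mid W\sim N(0,\mathrm{Var})$. For $l=1,2$,

$$\mathbf E\big(\|(B^{\mathsf T}\epsilon_l)_V\|_2^2\mid W\big)=\Theta_{ll}\sum_{j\in V}\|e_j\|_U^2.$$

Conditional Markov's inequality and Lemma 3 therefore give $\|\xi(\beta)_V\|_2=O_p(\sqrt v)$ and $\|d\|_2=O_p(\sqrt{v/n})$. By (R3), $\sqrt v\,\|d\|_2=o_p(\|w\|_2)$.

On $G$ we have $\|d\|_U\le C\|d\|_1\le C\sqrt v\,\|d\|_2$, $\|(r_1-\beta r_2)_V\|_2=o(1)$ and $\|w\|_2\le C\|w\|_U$. By Cauchy–Schwarz,

$$\|d\|_U+|d^{\mathsf T}\xi(\beta)|+|w^{\mathsf T}(r_1-\beta r_2)|=o_p(\|w\|_U).$$

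By Lemma 2, $\widehat w=w+d$ with probability tending to one. Hence

$$\frac{\widehat w^{\mathsf T}\widehat\gamma}{\|w\|_2^2}\xrightarrow{p}1,\qquad \frac{\|\widehat w\|_U}{\|w\|_U}\xrightarrow{p}1,\qquad \widehat w^{\mathsf T}\xi(\beta)=\|w\|_2^2\,T+o_p(\|w\|_U). \tag{12}$$

Substituting in (11) gives $\sqrt n(\widehat\beta-\beta)=T+o_p(\sqrt{\mathrm{Var}})$.

On $G$, $\mathrm{Var}/n\le Cv/(n\|w\|_2^2)\to0$, so $\widehat\beta-\beta\xrightarrow{p}0$. Thus $\widehat\sigma(\widehat\beta)/\sigma(\beta)\xrightarrow{p}1$, and (12) gives $\widehat{\mathrm{Var}}/\mathrm{Var}\xrightarrow{p}1$. Coverage follows. ∎

### A.6. *Proof of Proposition 1*

Take $p=p_z=m=2n$, $W_i\sim N(0,I)$ and $M=1$. Let the reduced-form errors be normal and independent of $W_i$, with $\Theta=16I$. With $t=L/\sqrt n$, set

$$\beta=0,\qquad\gamma=(4,4,4,0,\dots,0),\qquad\pi=(0,0,4t,0,\dots,0).$$

Then $V=\{1,2\}$ and $(b_1,b_2,b_3)=(0,0,t)$. Condition (7) reads $t\ge\frac34(1+t)t$, which holds for large $n$. The other required assumptions are immediate.

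Steps 1 and 2 of Section A.2 and identity (10) do not use (IN3). By Lemma 3, the first three coordinates of $\sqrt n(\widehat\Gamma-\Gamma)$ and $\sqrt n(\widehat\gamma-\gamma)$ are $O_p(1)$. So for distinct $j,k\le3$, identity (10) bounds the left side of (5) by $4L+O_p(1)$. Since $\sigma(b_j)\ge4$ and $\|a_{jk}\|_2\ge1$, the right side exceeds $8L$ with probability tending to one.

All three instruments thus vote for one another, and $\mathbf P(\widehat V=\{1,2,3\})\to1$. Formula (6) then gives $\sqrt n\,\widehat\beta/L\xrightarrow{p}1/3$ and $\widehat{\mathrm{Var}}=O_p(1)$. As $L\to\infty$, the interval excludes $\beta=0$ with probability tending to one. ∎

## B. Supplementary Materials: Proof of Lemma 3

In low dimensions, $r_1=r_2=0$ and $\|a\|_U^2=a^{\mathsf T}\widehat\Sigma^{-1}a$ whenever $\widehat\Sigma$ is invertible. The law of large numbers gives $\widehat\Sigma\xrightarrow{p}\Sigma$ and $\widehat\Theta\xrightarrow{p}\Theta$, which proves the lemma. We turn to high dimensions, where the sparsity assumption implies $s\lambda\to0$ and $s\mu\to0$.

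### B.1. *The Event $G$*

Let $H$ be a random variable with $\mathbf EH^2\le\nu$ and $\|H\|_{L^q}\le Cq$ for all $q\ge1$, where $\nu>0$ is constant. The exponential series gives $\mathbf Ee^{t(H-\mathbf EH)}\le\exp(\nu t^2/2+C|t|^3)$ for small $|t|$. Apply Chernoff's bound with $t=\pm3\sqrt{\log p/(\nu n)}$. The mean $\bar H$ of $n$ independent copies then satisfies

$$\mathbf P\big(|\bar H-\mathbf EH|>3\sqrt{\nu\log p/n}\big)\le2p^{-9/2+o(1)}\le2p^{-4}. \tag{13}$$

Put $\omega_j=\Sigma^{-1}e_j$. Let $x=u^{\mathsf T}W_i$ and $y=\tilde u^{\mathsf T}W_i$, where $(u,\tilde u)$ is one of the $3p^2$ or fewer pairs $(e_k,e_j)$, $(e_k,\omega_j)$, $(\omega_j/M,\omega_j)$. In each case (R1) gives $\|x\|_{L^q}\le M\sqrt q$, $\|y\|_{L^q}\le M^2\sqrt q$ and $\mathbf Ey^2\le M$. By Hölder's inequality, $\|xy\|_{L^q}\le2M^3q$ and

$$\mathbf Ex^2y^2\le\|x\|_{L^8}^2\,\|y\|_{L^8}^{2/3}\,\|y\|_{L^2}^{4/3}\le16M^4.$$

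So (13) applies to $H=xy$ with deviation $\lambda$. It also applies to products of the normal errors. With probability $1-O(p^{-2})$, for all $j\le p$ and $k,l\in\{1,2\}$,

$$\|\widehat\Sigma-\Sigma\|_\infty\le\lambda,\quad\|\widehat\Sigma\omega_j-e_j\|_\infty\le\lambda,\quad\omega_j^{\mathsf T}\widehat\Sigma\omega_j\le M+M\lambda,\quad\frac{\epsilon_k^{\mathsf T}\epsilon_l}n=\Theta_{kl}+o(1). \tag{14}$$

The normal tail bound, applied given $W$, shows that with probability at least $1-2p^{-0.0025}$,

$$|W_{\cdot j}^{\mathsf T}\epsilon_l|\le\|W_{\cdot j}\|_2\,(2.005\,\Theta_{ll}\log p)^{1/2}\qquad(j\le p,\ l=1,2). \tag{15}$$

Let $G$ be the event that (14) and (15) hold. We work on $G$ from now on.

### B.2. *Proof of Part (a)*

By (14), $\omega_j$ is feasible in (3), so $\|e_j\|_U^2\le M+M\lambda$. If $\|a\|_0\le s_1$, then $\|a\|_1^2\le s_1\|a\|_2^2$. The constraints in (3), Cauchy–Schwarz and (14) give

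$$(1-\lambda s_1)\|a\|_2^2\le a^{\mathsf T}\widehat\Sigma\widehat Ua\le\|Wa\|_n\|a\|_U\le(M+\lambda s_1)^{1/2}\|a\|_2\|a\|_U.$$

Since $\lambda s_1\to0$, this proves (a).

### B.3. *Proof of Part (b)*

Write either reduced form as $y=W\theta+\epsilon$. The support $J$ of $\theta$ has at most $4s$ elements. Put $h=\widetilde\theta-\theta$. By (14), $c\le\|\epsilon\|_n\le C$, and $c\mu\|u\|_1\le Q(u)\le C\mu\|u\|_1$ for all $u$. With $\rho=0.999>\sqrt{2.005/2.01}$, (14) and (15) give

$$|\epsilon^{\mathsf T}Wh|/n\le\rho\,\|\epsilon\|_nQ(h). \tag{16}$$

Cauchy–Schwarz gives $\|\epsilon-Wh\|_n\|\epsilon\|_n\ge\|\epsilon\|_n^2-\epsilon^{\mathsf T}Wh/n$. Combining this with (16) and the minimality of $\widetilde\theta$, we obtain

$$-\rho Q(h)\le\|\epsilon-Wh\|_n-\|\epsilon\|_n\le Q(\theta)-Q(\theta+h)\le2Q(h_J)-Q(h). \tag{17}$$

Thus $(1-\rho)Q(h)\le2Q(h_J)$, and so $\|h\|_1^2\le Cs\|h\|_2^2$. Since $s\lambda\to0$,

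$$\|Wh\|_n^2\ge\|h\|_2^2/M-\lambda\|h\|_1^2\ge c\|h\|_1^2/s.$$

Inequality (17) also gives $\|\epsilon-Wh\|_n\le\|\epsilon\|_n+Q(h)$. Squaring this and using (16), we get

$$c\|h\|_1^2/s\le\|Wh\|_n^2\le4\|\epsilon\|_nQ(h)+Q(h)^2\le C\mu\|h\|_1+C\mu^2\|h\|_1^2.$$

As $s\mu^2\to0$, we conclude that $\|h\|_1\le Cs\mu$ and $\|Wh\|_n=o(1)$.

The residual vector is $\epsilon-Wh$, so (14) yields $\widehat\Theta=\Theta+o(1)$. Finally, by the definition of the debiased estimator, the $j$th coordinate of its remainder $r_l$ is $\sqrt n\,(e_j-\widehat\Sigma\widehat U_{\cdot j})^{\mathsf T}h$. Therefore

$$\sqrt{s_1}\,\|r_l\|_\infty\le\sqrt{s_1n}\;\lambda\|h\|_1\le C\sqrt{s_1}\,s\log p/\sqrt n\to0.\qquad∎$$
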